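\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lb}{\mathcal{L}_\beta}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\numberwithin{equation}{section}

\begin{document}

\title[A short convergence proof for an extended ADMM]{A Short Convergence Proof for an Extended ADMM on 3-Block Nonconvex Nonseparable Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

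\begin{abstract}
Liu \cite{Liu} proved that bounded sequences of the Alternating Direction Method of Multipliers (ADMM) with update order $1\to3\to2\to3$ have finite length and converge to a critical point, for a class of nonconvex nonseparable problems with the Kurdyka--\L{}ojasiewicz property. We give a short self-contained proof. Both the step and the least subgradient are bounded by a multiple of the square root of the decrease of the augmented Lagrangian over two iterations. Near a cluster point, this square root is bounded by the term of a telescoping series. The proof needs a single cluster point and a weaker condition on the penalty parameter. It also yields the convergence rates and covers the order $2\to3\to1\to3$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

This paper concerns the problem
\begin{equation}\label{equ:opt}
\begin{aligned}
\min_{X,Y,Z\in\R^{m\times n}}\;&\Phi(X)+\Psi(Y)+f(Z)+H(X,Y,Z)\\
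\mathrm{s.t.}\qquad &R(X,Y,Z):=\cA(X)+\cB(Y)+\cC(Z)-D=0.
\end{aligned}
\end{equation}
Here $\Phi$ and $\Psi$ are proper and lower semicontinuous with values in $\R\cup\{+\infty\}$, and $\Psi$ is convex. The function $f$ has an $L_f$-Lipschitz gradient, $H$ is continuously differentiable, the maps $\cA,\cB,\cC:\R^{m\times n}\to\R^{m'\times n'}$ are linear, and $D\in\R^{m'\times n'}$. For a penalty parameter $\beta>0$ and $W=(X,Y,Z,\Lambda)$, the augmented Lagrangian is
\begin{equation}\label{equ:alf}
\begin{aligned}
\Lb(W)&:=\Phi(X)+\Psi(Y)+f(Z)+H(X,Y,Z)+q(W),\\
q(W)&:=-\langle\Lambda,R(X,Y,Z)\rangle+\frac\beta2\|R(X,Y,Z)\|^2.
\end{aligned}
\end{equation}

The classic ADMM minimizes $\Lb$ in $X$, $Y$ and $Z$ in turn and then updates $\Lambda$. With three blocks it can diverge on convex problems \cite{CHYY}. Hong, Luo and Razaviyayn \cite{HLR}, Li and Pong \cite{LP}, and Wang, Yin and Zeng \cite{WYZ} obtained convergence results for nonconvex problems whose last block is smooth. They bound the multiplier step by the primal steps, so that $\Lb$ decreases when $\beta$ is large.

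Sun, Toh and Yang \cite{STY} introduced the order $1\to3\to2\to3$ for convex problems, and Zhang, Song, Cai and Han \cite{ZSCH} carried it over to separable nonconvex problems. Liu \cite{Liu} applied it to \eqref{equ:opt} under the name ADMMn:
\begin{equation}\label{equ:admm}
\left\{\begin{aligned}
X^{k+1}&\in\argmin_X\Lb(X,Y^k,Z^k,\Lambda^k),\\
Z^{k+\frac12}&=\argmin_Z\Lb(X^{k+1},Y^k,Z,\Lambda^k),\\
Y^{k+1}&\in\argmin_Y\Lb(X^{k+1},Y,Z^{k+\frac12},\Lambda^k),\\
Z^{k+1}&=\argmin_Z\Lb(X^{k+1},Y^{k+1},Z,\Lambda^k),\\
\Lambda^{k+1}&=\Lambda^k-\beta R(X^{k+1},Y^{k+1},Z^{k+1}).
\end{aligned}\right.
\end{equation}
The main theorem of that paper \cite[Theorem 3.7]{Liu} concerns the iterates $W^k=(X^k,Y^k,Z^k,\Lambda^k)$ under the assumptions recalled in Section \ref{sec:3}. If they are bounded and $\Lb$ is a Kurdyka--\L{}ojasiewicz (KL) function, then they have finite length and converge to a critical point of $\Lb$. Liu's proof, the only one we know, has four lemmas: descent, square summability, a subgradient bound, and the structure of the limit set. The subgradient bound requires a separate comparison of the two $Z$-subproblems. The proof ends with the uniformized KL property \cite{BST} and a recursive inequality between successive step lengths.

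That last stage has been studied abstractly. The theorem of Attouch, Bolte and Svaiter \cite{ABS}, and its condensed form due to Lewis and Tian \cite[Theorems 5.4 and 6.5]{LT}, require a decrease proportional to $\|W^{k+1}-W^k\|^2$. The $X$-step of \eqref{equ:admm} supplies no such term. Ochs \cite[Theorem 10]{Ochs} allows more general measures of the step, and his proof again goes through the limit set and uniformization. None of these theorems is used here.

Our proof rests on the single inequality
\begin{equation}\label{equ:key}
\|W^{k+1}-W^k\|+\dist\bigl(0,\partial\Lb(W^k)\bigr)\le c\sqrt{\Lb(W^{k-1})-\Lb(W^{k+1})}.
\end{equation}
The simplifications are as follows. (1) We measure an iteration by the length of the path that $(Y,Z)$ actually follows, half step included. Descent then comes from one use of the Cauchy--Schwarz inequality, and all the intermediate points are automatically close to $W^{k+1}$. The two $Z$-subproblems never have to be compared, and one of the three lower bounds on $\beta$ in \cite{Liu} disappears. (2) We bound the right-hand side of \eqref{equ:key} directly by a telescoping difference. If the gap in value falls by a factor of four, the square root does this on its own, and otherwise the KL inequality does. No recursion between step lengths has to be solved. (3) We work at one cluster point, so square summability, the limit set and uniformization are not needed.

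Several ingredients are borrowed. The multiplier bound is that of \cite{HLR,LP,WYZ}, and the $X$-step is recovered from the constraint as in \cite{Liu}. Trapping the iterates near one cluster point is the method of \cite{AMA,ABS}. Splitting cases by the ratio of successive terms is familiar from proofs of convergence rates \cite{AB,FGP}; here it proves finite length itself. A tail bound of the form \eqref{equ:tail} appears in \cite[Theorem 3]{FGP}.

Section \ref{sec:2} collects definitions and textbook facts, Section \ref{sec:3} contains the proofs, and Section \ref{sec:4} concludes.

\section{Preliminaries}\label{sec:2}

\textbf{Notations.} Matrices and tuples of matrices carry the Frobenius inner product and norm $\|\cdot\|$. A star on a linear map denotes its adjoint, and $\cI$ is the identity. We write $u_k=O(v_k)$ if $\|u_k\|\le Cv_k$ with $C$ independent of $k$.

For a proper lower semicontinuous function $F$, we write $\partial F$ for the limiting subdifferential. It is closed in the following sense: if $U^j\to U$, $F(U^j)\to F(U)\in\R$ and $\dist(0,\partial F(U^j))\to0$, then $0\in\partial F(U)$. Every minimizer $U$ satisfies Fermat's rule $0\in\partial F(U)$. Adding a $C^1$ function shifts $\partial F$ by its gradient, and the subdifferential of a separable sum is the product of the subdifferentials. See \cite[8.7, 8.8, 10.1, 10.5]{RW}. In particular, with $S:=f+H+q$ denoting the smooth part of $\Lb$,
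\begin{equation}\label{equ:subdiff}
\partial\Lb(W)=\nabla S(W)+\partial\Phi(X)\times\partial\Psi(Y)\times\{0\}\times\{0\}.
\end{equation}

A function $g$ is $\sigma$-strongly convex if $g-\frac\sigma2\|\cdot\|^2$ is convex. Its minimizer $\bar U$ then satisfies
\begin{equation}\label{equ:growth}
g(U)-g(\bar U)\ge\frac\sigma2\|U-\bar U\|^2\quad\text{for all }U.
\end{equation}
A function with an $L$-Lipschitz gradient becomes convex when $\frac L2\|\cdot\|^2$ is added to it.

\begin{definition}
A point $W$ is \emph{critical} for $\Lb$ if $0\in\partial\Lb(W)$. By \eqref{equ:subdiff} this is the system of \cite[Definition 2.1]{Liu}, namely $R(X,Y,Z)=0$ and
\[
\cA^*(\Lambda)-\nabla_XH\in\partial\Phi(X),\quad
\cB^*(\Lambda)-\nabla_YH\in\partial\Psi(Y),\quad
\cC^*(\Lambda)-\nabla_ZH=\nabla f(Z).
\]
\end{definition}

\begin{definition}[KL property, \cite{ABS}]\label{def:KL}
A proper lower semicontinuous function $F$ has the \emph{KL property} at $W^\star\in\dom\partial F$ if there are $\rho,\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$ such that $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and
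\[
\varphi'\bigl(F(W)-F(W^\star)\bigr)\,\dist\bigl(0,\partial F(W)\bigr)\ge1
\]
whenever $\|W-W^\star\|<\rho$ and $0<F(W)-F(W^\star)<\eta$. It is a \emph{KL function} if this holds at every point of $\dom\partial F$.
\end{definition}

KL functions are proper and lower semicontinuous by definition. Requiring the same of $\Psi$ therefore adds nothing to the hypotheses of \cite[Theorem 3.7]{Liu}.

\section{Convergence analysis}\label{sec:3}

Let $\{W^k\}$ be generated by \eqref{equ:admm}. As usual, terms that do not involve the variable being updated are omitted from each subproblem. Thus $X^k\in\dom\Phi$ and $Y^k\in\dom\Psi$ for $k\ge1$, and $\ell_k:=\Lb(W^k)$ is finite for these $k$. We keep the labels of \cite[Assumption 3.1]{Liu}, retain from (a3)--(a5) only what they say along the iterates, and weaken (a7).

\begin{assumption}\label{ass}
There are positive constants $\mu_1,\dots,\mu_4,N,L_1,L_2,L_3,M$ for which the following hold.
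\begin{enumerate}
\item[(a1)] The restriction of $\Psi$ to $\dom\Psi$ is continuous.
\item[(a2)] $\cA^*\cA\succeq\mu_1\cI$, $\cB^*\cB\succeq\mu_2\cI$, $\cC^*\cC\succeq\mu_3\cI$ and $\cC\cC^*\succeq\mu_4\cI$.
\item[(a3--5)] For every $k$,
\begin{itemize}
\item $\nabla_XH(X^{k+1},\cdot,\cdot)$ is $N$-Lipschitz for the norm $\|Y\|+\|Z\|$;
\item $\nabla_YH(X^{k+1},Y^{k+1},\cdot)$ is $L_1$-Lipschitz;
\item $\nabla_YH(X^{k+1},\cdot,Z^{k+\frac12})$ is $L_2$-Lipschitz;
\item $\nabla_ZH(X^{k+1},Y^k,\cdot)$ and $\nabla_ZH(X^{k+1},Y^{k+1},\cdot)$ are $L_3$-Lipschitz.
\end{itemize}
\item[(a6)] $\|\nabla_ZH(X,Y,Z)-\nabla_ZH(X',Y',Z')\|\le M(\|Y-Y'\|+\|Z-Z'\|)$ for all arguments.
\item[(a7$'$)] The numbers $\sigma_Y:=\beta\mu_2-L_2$ and $\sigma_Z:=\beta\mu_3-L_f-L_3$ are positive, and
\[
a:=\Bigl(\frac2{\sigma_Y}+\frac4{\sigma_Z}\Bigr)^{-1}-\kappa>0,\qquad\text{where }\kappa:=\frac{(M+L_f)^2}{\beta\mu_4}.
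\]
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:beta}
Condition (a7) of \cite{Liu} implies (a7$'$). With $K:=M+L_f$, it requires $\beta$ to exceed both
\[
\frac{\mu_4L_2+\sqrt{\mu_4^2L_2^2+16\mu_2\mu_4K^2}}{2\mu_2\mu_4},\qquad
\frac{\mu_4(L_f+L_3)+\sqrt{\mu_4^2(L_f+L_3)^2+32\mu_3\mu_4K^2}}{2\mu_3\mu_4},
\]
and also $K\sqrt{\mu_4/\mu_3}$. The displayed numbers are the positive roots of the quadratic equations $\beta\mu_4\sigma_Y=4K^2$ and $\beta\mu_4\sigma_Z=8K^2$ in $\beta$. Hence $\sigma_Y>4\kappa$ and $\sigma_Z>8\kappa$, which gives $2/\sigma_Y+4/\sigma_Z<1/\kappa$. The third bound is not needed.
\end{remark}

The four minimizations of iteration $k$ produce the points
\begin{align*}
P_1&=(X^{k+1},Y^k,Z^k,\Lambda^k),&P_2&=(X^{k+1},Y^k,Z^{k+\frac12},\Lambda^k),\\
P_3&=(X^{k+1},Y^{k+1},Z^{k+\frac12},\Lambda^k),&P_4&=(X^{k+1},Y^{k+1},Z^{k+1},\Lambda^k).
\end{align*}
We need three of their optimality conditions:
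\begin{equation}\label{equ:fermat}
-\nabla_XS(P_1)\in\partial\Phi(X^{k+1}),\qquad-\nabla_YS(P_3)\in\partial\Psi(Y^{k+1}),\qquad\nabla_ZS(P_4)=0.
\end{equation}
The main theorem follows from two lemmas. The first establishes \eqref{equ:key}, and the second turns it into finite length.

\begin{lemma}[Basic estimate]\label{lem:basic}
Under Assumption \ref{ass},
\begin{equation}\label{equ:sandwich}
\ell_{k+1}\le\min_X\Lb(X,Y^k,Z^k,\Lambda^k)\le\ell_k\qquad(k\ge1),
\end{equation}
and there is $c>0$ such that \eqref{equ:key} holds for all $k\ge2$.
\end{lemma}

\begin{proof}
Let $k\ge1$ and $R^k:=R(X^k,Y^k,Z^k)$. We compare everything with the length of the path $P_1P_2P_3P_4$,
\[
d_k:=\|Z^{k+\frac12}-Z^k\|+\|Y^{k+1}-Y^k\|+\|Z^{k+1}-Z^{k+\frac12}\|.
\]

\emph{The multiplier.} The last condition in \eqref{equ:fermat} reads
\[
\cC^*(\Lambda^{k+1})=\nabla f(Z^{k+1})+\nabla_ZH(X^{k+1},Y^{k+1},Z^{k+1}).
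\]
Subtract the same identity for the previous iteration. By (a2) and (a6),
\begin{equation}\label{equ:dual}
\beta\|R^{k+1}\|=\|\Lambda^{k+1}-\Lambda^k\|\le\frac{M+L_f}{\sqrt{\mu_4}}\,d_k .
\end{equation}
Thus the multiplier update raises $\Lb$ by $\ell_{k+1}-\Lb(P_4)=\beta\|R^{k+1}\|^2\le\kappa d_k^2$.

\emph{The decrease.} By (a2), (a3--5) and the convexity of $\Psi$, the $Y$-subproblem is $\sigma_Y$-strongly convex and both $Z$-subproblems are $\sigma_Z$-strongly convex. So \eqref{equ:growth} and the Cauchy--Schwarz inequality give
\begin{align*}
\Lb(P_1)-\Lb(P_4)&\ge\frac{\sigma_Z}2\|Z^{k+\frac12}-Z^k\|^2+\frac{\sigma_Y}2\|Y^{k+1}-Y^k\|^2+\frac{\sigma_Z}2\|Z^{k+1}-Z^{k+\frac12}\|^2\\
&\ge\Bigl(\frac2{\sigma_Z}+\frac2{\sigma_Y}+\frac2{\sigma_Z}\Bigr)^{-1}d_k^2=(a+\kappa)d_k^2.
\end{align*}
Since $\Lb(P_1)$ is the minimum in \eqref{equ:sandwich}, we obtain \eqref{equ:sandwich} in the stronger form
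\begin{equation}\label{equ:descent}
\ell_{k+1}+ad_k^2\le\Lb(P_1)\le\ell_k.
\end{equation}

\emph{The subgradient.} By \eqref{equ:subdiff} and \eqref{equ:fermat},
\begin{equation}\label{equ:xi}
\nabla S(W^{k+1})-\bigl(\nabla_XS(P_1),\nabla_YS(P_3),\nabla_ZS(P_4),0\bigr)\in\partial\Lb(W^{k+1}).
\end{equation}
By \eqref{equ:dual}, the last component is $-R^{k+1}=O(d_k)$, and $W^{k+1}-P_i=O(d_k)$ for each $i$. As $\nabla q$ is affine, $q$ contributes $O(d_k)$ to the first three components. By (a3--5), $f+H$ contributes at most $Nd_k$, $L_1d_k$ and $0$ to them. Hence
\begin{equation}\label{equ:slope}
\dist\bigl(0,\partial\Lb(W^{k+1})\bigr)=O(d_k).
\end{equation}

\emph{The step.} The increments of $Y$, $Z$ and $\Lambda$ are $O(d_k)$, and
\[
\cA(X^{k+1}-X^k)=R^{k+1}-R^k-\cB(Y^{k+1}-Y^k)-\cC(Z^{k+1}-Z^k).
\]
For $k\ge2$, (a2) and \eqref{equ:dual} therefore give
\begin{equation}\label{equ:step}
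W^{k+1}-W^k=O(d_{k-1}+d_k).
\end{equation}

By \eqref{equ:slope} and \eqref{equ:step}, the left-hand side of \eqref{equ:key} is $O(d_{k-1}+d_k)$. By \eqref{equ:descent}, both $d_{k-1}$ and $d_k$ are at most $\sqrt{(\ell_{k-1}-\ell_{k+1})/a}$.
\end{proof}

The main theorem uses the next lemma with $p=1$. The proof is the same for every $p$.

\begin{lemma}[Finite length]\label{lem:length}
Let $F$ be proper and lower semicontinuous, and let $\{W^k\}$ be any sequence with a cluster point $W^\star\in\dom F$. Suppose that $r_k:=F(W^k)-F(W^\star)$ is nonincreasing for $k\ge1$ and tends to $0$. Suppose also that, for some $c>0$, some integer $p\ge1$ and all large $k$,
\begin{equation}\label{equ:window}
\|W^{k+1}-W^k\|+\dist\bigl(0,\partial F(W^k)\bigr)\le c\sqrt{r_{k-p}-r_{k+1}}.
\end{equation}
Then $0\in\partial F(W^\star)$. If $F$ has the KL property at $W^\star$, then $\sum_k\|W^{k+1}-W^k\|<\infty$ and $W^k\to W^\star$.
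\end{lemma}

\begin{proof}
The right-hand side of \eqref{equ:window} tends to $0$, so $0\in\partial F(W^\star)$ by closedness. Take $\rho,\eta,\varphi$ from Definition \ref{def:KL} and set
\[
\psi(t):=2c\sqrt t+4c^2\varphi(t/4),
\]
a sum of two increasing functions. We claim that, for all large $k$,
\begin{equation}\label{equ:telescope}
\|W^k-W^\star\|<\rho\quad\Longrightarrow\quad\|W^{k+1}-W^k\|\le\psi(r_{k-p})-\psi(r_{k+1}).
\end{equation}
Write $u=r_{k-p}<\eta$ and $v=r_{k+1}$. By \eqref{equ:window} it suffices to bound $c\sqrt{u-v}$ by the increment of one of the two terms of $\psi$. If $v\le u/4$, then
\[
c\sqrt{u-v}\le c\sqrt u\le2c\bigl(\sqrt u-\sqrt v\bigr).
\]
If $v>u/4$, then $0<u/4<r_k<\eta$. The KL inequality at $W^k$ and \eqref{equ:window} give $c\,\varphi'(r_k)\sqrt{u-v}\ge1$, so by the concavity of $\varphi$,
\[
c\sqrt{u-v}\le c^2\varphi'(r_k)(u-v)\le c^2\varphi'(u/4)(u-v)\le4c^2\bigl(\varphi(u/4)-\varphi(v/4)\bigr).
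\]
This proves \eqref{equ:telescope}.

Since $W^\star$ is a cluster point and $\psi(r_k)\to0$, we can choose $j$ such that \eqref{equ:telescope} holds for $k\ge j$ and $\|W^j-W^\star\|+(p+1)\psi(r_{j-p})<\rho$. If $W^j,\dots,W^l$ lie in the open ball of radius $\rho$ about $W^\star$, summing \eqref{equ:telescope} gives
\[
\sum_{k=j}^l\|W^{k+1}-W^k\|\le\psi(r_{j-p})+\dots+\psi(r_j)\le(p+1)\psi(r_{j-p}),
\]
so $W^{l+1}$ lies in the ball too. By induction the bound holds for all $l\ge j$. The sequence thus has finite length and converges to its cluster point $W^\star$. Summing from any $k\ge j$ also gives
\begin{equation}\label{equ:tail}
\|W^k-W^\star\|\le(p+1)\psi(r_{k-p}),
\end{equation}
which we record for the convergence rate.
\end{proof}

We can now prove the main result. By Remark \ref{rem:beta}, it contains \cite[Theorem 3.7]{Liu}.

\begin{theorem}[Global convergence]\label{thm:main}
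Under Assumption \ref{ass}, every cluster point $W^\star$ of $\{W^k\}$ is critical for $\Lb$. If $\Lb$ has the KL property at one such point, then
\[
\sum_{k=0}^\infty\|W^{k+1}-W^k\|<+\infty
\]
and the whole sequence converges to that point. In particular, this is the case if $\Lb$ is a KL function and $\{W^k\}$ is bounded.
\end{theorem}

\begin{proof}
Let $W^{k_i}\to W^\star$. By \eqref{equ:sandwich}, $\{\ell_k\}_{k\ge1}$ decreases to some $\ell<+\infty$, and lower semicontinuity gives $\Lb(W^\star)\le\ell$. So both numbers are finite and $Y^\star\in\dom\Psi$. Conversely, by \eqref{equ:sandwich}, (a1) and the continuity of $S$,
\[
\ell\le\Lb(X^\star,Y^{k_i},Z^{k_i},\Lambda^{k_i})\longrightarrow\Lb(W^\star).
\]
Hence $\ell=\Lb(W^\star)$. In view of \eqref{equ:key}, Lemma \ref{lem:length} applies with $F=\Lb$ and $p=1$.
\end{proof}

\begin{remark}
The definition of $Z^{k+\frac12}$ entered only through the inequality $\Lb(P_1)-\Lb(P_2)\ge\frac{\sigma_Z}2\|Z^{k+\frac12}-Z^k\|^2$, which is also true for $Z^{k+\frac12}:=Z^k$. With this reading of Assumption \ref{ass}, the same proof gives Theorem \ref{thm:main} for the classic order $1\to2\to3$.
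\end{remark}

The proof of the main theorem is complete. The rest of this section recovers two further results of \cite{Liu}. The rates of \cite[Theorem 3.8]{Liu} follow from \eqref{equ:tail} by the standard argument of \cite{AB,FGP}.

\begin{theorem}[Convergence rate]
Let Assumption \ref{ass} hold, let $W^k\to W^\star$, and let $\Lb$ have the KL property at $W^\star$ with $\varphi(t)=\gamma t^{1-\theta}$, where $\gamma>0$ and $\theta\in[0,1)$.
\begin{enumerate}
\item For $\theta=0$, we have $W^k=W^\star$ for all large $k$.
\item For $0<\theta\le\frac12$, we have $W^k-W^\star=O(\tau^k)$ with some $\tau\in(0,1)$.
\item For $\frac12<\theta<1$, we have $W^k-W^\star=O\bigl(k^{(\theta-1)/(2\theta-1)}\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r_k=\ell_k-\Lb(W^\star)$, which decreases to $0$. By \eqref{equ:tail}, for large $k$,
\[
W^k-W^\star=O\bigl(r_{k-1}^{\min\{1/2,\,1-\theta\}}\bigr).
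\]
If $r_k$ is eventually $0$, all three conclusions hold. Otherwise the KL inequality, \eqref{equ:slope} and \eqref{equ:descent} give $C>0$ such that $r_k^{2\theta}\le C(r_{k-1}-r_k)$ for large $k$, and we may assume $r_{k-1}\le1$.

For $\theta=0$ this contradicts $r_k\to0$. For $0<\theta\le\frac12$ it gives $r_k\le\frac C{1+C}r_{k-1}$, which proves (2). For $\theta>\frac12$, put $\nu=2\theta-1$. If $r_k\le r_{k-1}/4$, then $r_k^{-\nu}-r_{k-1}^{-\nu}\ge4^\nu-1$. If not, then
\[
r_k^{-\nu}-r_{k-1}^{-\nu}\ge\nu r_{k-1}^{-2\theta}(r_{k-1}-r_k)\ge\nu4^{-2\theta}/C.
\]
Summing gives $r_k=O(k^{-1/\nu})$, which proves (3).
\end{proof}

Finally, consider the order $2\to3\to1\to3$ of \cite[Proposition 3.11]{Liu}. One iteration now computes $Y^{k+1}$, $Z^{k+\frac12}$, $X^{k+1}$, $Z^{k+1}$ and $\Lambda^{k+1}$ in this order, each from the latest values of the other variables. The treatment in \cite{Liu} requires solving a longer recursion. Here it amounts to taking $p=2$.

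\begin{prop}
Theorem \ref{thm:main} holds for the order $2\to3\to1\to3$ if (a3--5) is replaced by the following conditions for every $k$:
\begin{itemize}
\item $\nabla_YH(\cdot,Y^{k+1},\cdot)$ is $N$-Lipschitz for the norm $\|X\|+\|Z\|$;
\item $\nabla_XH(X^{k+1},Y^{k+1},\cdot)$ is $L_1$-Lipschitz;
\item $\nabla_YH(X^k,\cdot,Z^k)$ is $L_2$-Lipschitz;
\item $\nabla_ZH(X^k,Y^{k+1},\cdot)$ and $\nabla_ZH(X^{k+1},Y^{k+1},\cdot)$ are $L_3$-Lipschitz.
\end{itemize}
\end{prop}

\begin{proof}
Define $d_k$, $P_3$ and $P_4$ by the same formulas as before. The proofs of \eqref{equ:dual} and \eqref{equ:step} use only the last $Z$-step and the multiplier update, so both remain valid. The three strongly convex steps again lower $\Lb$ by at least $(a+\kappa)d_k^2$ in total, and the $X$-step does not raise it. Thus $\ell_{k+1}+ad_k^2\le\ell_k$ for $k\ge1$.

The $X$-step now ends at $P_3$ and the $Y$-step at $Q=(X^k,Y^{k+1},Z^k,\Lambda^k)$. So \eqref{equ:xi} becomes
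\[
\nabla S(W^{k+1})-\bigl(\nabla_XS(P_3),\nabla_YS(Q),\nabla_ZS(P_4),0\bigr)\in\partial\Lb(W^{k+1}).
\]
By \eqref{equ:step}, $W^{k+1}-Q=O(d_{k-1}+d_k)$. Since $\nabla q$ is affine, the first two conditions above show that this subgradient is $O(d_{k-1}+d_k)$. The left-hand side of \eqref{equ:key} is therefore $O(d_{k-2}+d_{k-1}+d_k)=O(\sqrt{\ell_{k-2}-\ell_{k+1}})$ for $k\ge3$.

Let $W^{k_i}\to W^\star$ and $\ell=\lim\ell_k$. Lower semicontinuity gives $\Lb(W^\star)\le\ell$, so both are finite and $d_k\to0$. The minimality of $Z^{k+1}$ and $X^{k+1}$ gives
\[
\ell_{k+1}-\kappa d_k^2\le\Lb(P_4)\le\Lb(P_3)\le\Lb(X^\star,Y^{k+1},Z^{k+\frac12},\Lambda^k).
\]
Along $k=k_i$ the right-hand side tends to $\Lb(W^\star)$ by (a1). Hence $\ell=\Lb(W^\star)$, and Lemma \ref{lem:length} applies with $p=2$.
\end{proof}

\section{Conclusions}\label{sec:4}

The global convergence of ADMMn reduces to the inequality \eqref{equ:key}. That inequality follows from measuring each iteration by the length of its path in $(Y,Z)$, and it gives finite length through one telescoping sum. This proves Liu's theorem in full, with one cluster point in place of boundedness, the KL property at that point only, and a weaker condition on $\beta$. The same argument covers the orders $1\to2\to3$ and $2\to3\to1\to3$. In particular, under these assumptions convergence does not depend on the extra $Z$-update.

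\end{document}
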